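# A Short Correctness Proof for the Multiobjective Branch-and-Bound Method MOMIX

Claude

*Autonomous unpublished manuscript*

**Abstract**

MOMIX is a branch-and-bound method for multiobjective mixed integer convex optimization due to De Santis, Eichfelder, Niebling and Rocktäschel. If its branching rule terminates and loses no feasible point, it returns boxes covering the efficient set. The version that solves mixed integer subproblems also encloses the nondominated set, with a margin proportional to the prescribed box width. We derive both guarantees from one loop invariant, which is checked by choosing a single coordinate. The proof needs no search regions, no structure theory of local upper bounds and no limit argument. A separate short argument gives the pruning theorem for local upper bound sets that are specified only by their definition. One reversed inequality in the preprint's description of the postprocessing has to be corrected.

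**Key Words:** Multiobjective Optimization, Mixed Integer Convex Programming, Local Upper Bounds

**Mathematics subject classifications (MSC 2010):** 90C11, 90C26, 90C29

## 1 Introduction

A branch-and-bound method is correct only if it never throws away a solution it is meant to find. We study this question for problems of the form

$$
\begin{array}{ll}
\min & f(x)=(f_1(x),\dots,f_m(x))^T\\
\text{s.t.} & g_k(x)\le 0,\quad k=1,\dots,q,\\
& x\in B:=[l,u]\subseteq\mathbb R^n,\\
& x_i\in\mathbb Z,\quad i\in I,
\end{array}
\tag{MOMIC}
$$

with $I\subseteq\{1,\dots,n\}$ and with all $f_j$ and $g_k$ convex and continuously differentiable on $B$.

The method MOMIX of De Santis, Eichfelder, Niebling and Rocktäschel [1] subdivides $B$ and maintains a list of *local upper bounds* in the criterion space. It discards a subbox when linear inequalities separate the image of its feasible points from all of these bounds. The main result of [1] is the correctness of this method: under an assumption on the branching rule, the output covers the efficient set [1, Theorem 3.11] and, if mixed integer subproblems are solved, encloses the nondominated set [1, Theorem 3.13]. Both statements rest on a pruning theorem [1, Theorem 3.4]. All numbers refer to the preprint version.

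The essential step is to show that every nondominated point lies below some local upper bound. The proofs we know take two stages. The first, due to Klamroth, Lacour and Vanderpooten [7, Proposition 3.1], shows that the computed list describes an open set, the *search region*, exactly and without redundancy. This region omits the nondominated points that have already been found, so a second stage has to recover them.

In [1] the second stage is a structural lemma of Niebling and Eichfelder [9]. For each stored image point and each coordinate, it supplies a local upper bound that agrees with the point in this coordinate and exceeds it in all others. Later work passes to the closure of the search region instead; see [5, 6] and the survey [3]. A recent version, valid for general ordering cones, is given by Warnow [12, Lemma 2.15]. It treats stored and unstored points separately, uses the stability of the stored set to perturb a stored point into the search region, and takes a limit. One could also use the characterization of local upper bounds as maximal points in [7, Proposition 2.6], which needs a proof of its own.

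We replace both stages by one observation on the update of the list:

> If $y\le p$, and $z<y$ fails, then some coordinate of $p$ can be replaced by the same coordinate of $z$ without destroying $y\le p$.

This is the non-strict counterpart of one inclusion in the proof of [7, Proposition 3.1]. The update itself goes back to Przybylski, Gandibleux and Ehrgott [10], who already worked with a closed search area. Our contribution is to show that nothing else about local upper bounds is needed for the correctness of MOMIX. The same argument gives [1, Proposition 3.12], which was proved separately with an additional monotonicity property. It also covers weakly efficient points; for related enclosures of the weakly nondominated set see [4]. The remaining ingredients, the validity of the cuts and a Lipschitz estimate, are those of [1], and we include their proofs.

Section 2 fixes the notation. Sections 3.1 to 3.3 describe the method and prove its correctness. Section 3.4 proves the pruning theorem independently of any update procedure, and Section 4 gives a summary.

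## 2 Definitions and Notations

The relations $\le$ and $<$ between vectors are meant in every component, and $e=(1,\dots,1)^T$. For $z,p\in\mathbb R^m$, the vector $(z_j,p_{-j})$ is $p$ with its $j$-th component replaced by $z_j$. A subbox $\tilde B=[\tilde l,\tilde u]$ of $B$ has Euclidean width $\omega(\tilde B)=\|\tilde u-\tilde l\|$. As in [1], we put

$$
\tilde B^g=\{x\in\tilde B\mid g(x)\le0\},\qquad
\tilde B^{g,\mathbb Z}=\{x\in\tilde B^g\mid x_i\in\mathbb Z\text{ for all }i\in I\}.
$$

The points of $B^{g,\mathbb Z}$ are called feasible.

**Definition 2.1** A vector $z$ *dominates* $y$ if $z\le y$ and $z\ne y$. A set is *stable* if none of its points dominates another. A feasible point $x$ is *efficient* if no point of $f(B^{g,\mathbb Z})$ dominates $f(x)$, and *weakly efficient* if no $z\in f(B^{g,\mathbb Z})$ satisfies $z<f(x)$. We write $E$ for the set of efficient points and call $f(E)$ the *nondominated set*.

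We fix a box $Z\subseteq\mathbb R^m$ with $f(B)\subseteq\operatorname{int}(Z)$ and denote its upper corner by $p^0$. Further, $L=\max_j L_j$, where $L_j\ge0$ is a Lipschitz constant of $f_j$ on $B^{g,\mathbb Z}$. Such constants exist since $f$ is continuously differentiable on the compact box $B$.

## 3 MOMIX and Its Correctness

The method of [1] has two versions, selected by a flag: MOMIX ($light=0$) and MOMIX$_{light}$ ($light=1$). They share the following outer loop.

**Algorithm 1** (Input: $\delta>0$ and $light\in\{0,1\}$)

1. Set $\mathcal L_W=\{B\}$, $\mathcal L_S=\emptyset$, $\mathcal L_{PNS}=\emptyset$ and $\mathcal L_{LUB}=\{p^0\}$.
2. While $\mathcal L_W\neq\emptyset$, remove a box from $\mathcal L_W$, split it into two subboxes, and apply Algorithm 2 below to each. A subbox that is kept goes to $\mathcal L_S$ if its width is less than $\delta$, and to $\mathcal L_W$ otherwise.
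3. Postprocess $\mathcal L_S$ as described in Section 3.2.

### 3.1 An invariant of the local upper bounds

From time to time the method *submits* the image $z$ of a feasible point. If a member of $\mathcal L_{PNS}$ dominates $z$, nothing changes. Otherwise $z$ enters $\mathcal L_{PNS}$, the members it dominates leave, and $\mathcal L_{LUB}$ is updated as in [7, Algorithm 2]:

- **(U1)** Each $p\in\mathcal L_{LUB}$ with $z<p$ is replaced by the $m$ points $(z_j,p_{-j})$, $j=1,\dots,m$.
- **(U2)** Redundant points are deleted. A point $p$ is deleted only if some $p'\ge p$ stays in the list.

By construction, $\mathcal L_{PNS}$ is a stable subset of $f(B^{g,\mathbb Z})$. A point is rejected or removed from it only in favor of a point that dominates it. Therefore

$$
\text{for every submitted } z, \text{ the final list } \mathcal L_{PNS} \text{ contains some } z'\le z. \tag{1}
$$

By a *state* of $\mathcal L_{LUB}$ we mean the initial list or the list after a completed update.

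**Lemma 3.1** *Let $y\le p^0$, and suppose that no submitted point $z$ satisfies $z<y$. Then every state of $\mathcal L_{LUB}$ contains a point $p\ge y$.*

*Proof.* Initially, take $p^0$. Suppose that (U1) replaces a point $p\ge y$ when $z$ is submitted. Since $z<y$ fails, there is a $j$ with $z_j\ge y_j$, and then $(z_j,p_{-j})\ge y$. If (U2) deletes a point $p\ge y$, some $p'\ge p\ge y$ stays. □

### 3.2 Cuts and the discarding of boxes

Lower bounds on a box $\tilde B$ are linear inequalities in $y\in\mathbb R^m$, which we call *cuts*. Some of them come, as in [2, 8], from the convex problem

$$
\min\{t\mid f(x)\le p+te,\ x\in\tilde B^g,\ t\in\mathbb R\}. \tag{$\mathrm P_p$}
$$

Let $\tilde B^g\ne\emptyset$ and let $(x^*,t^*)$ be a minimal solution. A Lagrange multiplier for the constraint $f(x)\le p+te$ is a vector $\lambda\ge0$ with

$$
t^*\le t+\lambda^T(f(x)-p-te)\qquad\text{for all }x\in\tilde B^g,\ t\in\mathbb R. \tag{2}
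$$

By convexity, multipliers obtained from the Karush–Kuhn–Tucker conditions have this property. A multiplier exists, since a convex program with finite value has one under Slater's condition [11, Theorem 28.2], and every $x\in\tilde B^g$ satisfies $f(x)<p+te$ for large $t$.

In the following procedure, rounding means rounding the components with index in $I$ to a nearest integer.

**Algorithm 2** (Input: a subbox $\tilde B$)

1. If $\tilde B^g=\emptyset$, discard $\tilde B$ and stop.
2. For each $j$, compute $f_j^{id}=\min_{x\in\tilde B^g}f_j(x)$ and record the cut $y_j\ge f_j^{id}$. Round the minimizer and, if the result is feasible, submit its image.
3. Make a copy of $\mathcal L_{LUB}$. Go through the points $p$ of this copy, skipping those that violate a cut already recorded for $\tilde B$:
   - (a) Solve $(\mathrm P_p)$ to obtain $x^*$, $t^*$ and $\lambda$. Round $x^*$ and, if the result is feasible, submit its image.
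   - (b) If $t^*>0$ or $light=1$, record the cut $\lambda^Ty\ge\lambda^T(p+t^*e)$.
   - (c) Otherwise minimize $\lambda^Tf$ over $\tilde B^{g,\mathbb Z}$. If this set is empty, discard $\tilde B$ and stop. If not, take a minimizer $\hat x$, submit $f(\hat x)$ and record the cut $\lambda^Ty\ge\lambda^Tf(\hat x)$.
   - (d) If $p$ satisfies the new cut, keep $\tilde B$ and stop.
4. Discard $\tilde B$.

This is [1, Algorithm 2] with the empty case made explicit and the two tests for keeping a box merged. Indeed, as $t$ is free in (2), we have $\lambda^Te=1$. So $p$ satisfies the cut in (b) exactly when $t^*\le0$, which is the test used there.

The *postprocessing* discards a box of $\mathcal L_S$ if each point of the final list $\mathcal L_{LUB}$ violates one of its cuts (see Remark 3.3). Step 4 is reached only if the same is true of each point of the copy made in Step 3. Hence:

> **(D)** A box containing a feasible point is discarded only if, for some state of $\mathcal L_{LUB}$, every point of that state violates a cut of the box.

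**Lemma 3.2** *If $x\in\tilde B^{g,\mathbb Z}$ and $y\ge f(x)$, then $y$ satisfies all cuts recorded for $\tilde B$.*

*Proof.* All cuts have nonnegative coefficients, so it suffices to consider $y=f(x)$. The cuts from Steps 2 and 3(c) hold by minimality. For those from Step 3(b), put $t=t^*$ in (2). □

**Remark 3.3** The description of the postprocessing in [1, Section 3.2] has "$\ge$" where "$<$" is needed. Read literally, it removes a box when every local upper bound *satisfies* some cut. This is a misprint. For $B=[0,1]$, $I=\{1\}$, $g\equiv-1$ and $f(x)=(x,x)^T$, the final local upper bounds are $(0,p_2^0)^T$ and $(p_1^0,0)^T$. Both satisfy the cut $y_1\ge0$ of the box $\{0\}$, so the literal rule would remove the only efficient point.

### 3.3 Correctness of the method

We make the same assumption on the branching rule as [1, Assumption 3.10].

**Assumption 3.4** *Algorithm 1 splits only finitely many boxes. Whenever it splits $\tilde B$ into $\tilde B^1$ and $\tilde B^2$, we have $\tilde B^{g,\mathbb Z}\subseteq\tilde B^1\cup\tilde B^2$.*

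**Theorem 3.5** *Let Assumption 3.4 hold, and let $\mathcal L_S$, $\mathcal L_{PNS}$ and $\mathcal L_{LUB}$ be the final lists of Algorithm 1. Let $x$ be a feasible point such that no $z\in\mathcal L_{PNS}$ satisfies $z<f(x)$. Then*

- *(a) $f(x)\le p$ for some $p\in\mathcal L_{LUB}$;*
- *(b) $x\in\tilde B$ for some $\tilde B\in\mathcal L_S$;*
- *(c) if $light=0$, then $f(x)\ge z-L\delta e$ for some $z\in\mathcal L_{PNS}$.*

*Proof.* By (1), no submitted point $z$ satisfies $z<f(x)$. By Lemma 3.1, every state of $\mathcal L_{LUB}$ therefore contains a point $p\ge f(x)$. This gives (a).

By Lemma 3.2, such a point $p$ satisfies all cuts of every box containing $x$. By (D), no box containing $x$ is ever discarded. Now $x\in B$, each split passes $x$ on to a subbox, and $\mathcal L_W$ is empty at the end. So $x$ lies in a box $\tilde B\in\mathcal L_S$, which is (b).

If $light=0$, the box $\tilde B$ can have been kept only after Step 3(c). Thus $f(\hat x)$ was submitted for some $\hat x\in\tilde B^{g,\mathbb Z}$. From (1) and $\|\hat x-x\|\le\omega(\tilde B)<\delta$ we obtain a $z\in\mathcal L_{PNS}$ with $z\le f(\hat x)\le f(x)+L\delta e$. This is (c). □

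The three parts of the next corollary are Theorem 3.11, Proposition 3.12 and Theorem 3.13 of [1].

**Corollary 3.6** *Under Assumption 3.4, the final lists have the following properties.*

- *(a) $E\subseteq\bigcup_{\tilde B\in\mathcal L_S}\tilde B$.*
- *(b) $\mathcal L_{PNS}\subseteq\bigcup_{\tilde B\in\mathcal L_S}f(\tilde B^{g,\mathbb Z})$.*
- *(c) If $light=0$, then*

$$
f(E)\subseteq\Big(\bigcup_{p\in\mathcal L_{LUB}}(\{p\}-\mathbb R^m_+)\Big)\cap\Big(\bigcup_{z\in\mathcal L_{PNS}}(\{z-L\delta e\}+\mathbb R^m_+)\Big).
$$

*In (a) and (c), $E$ may be replaced by the set of weakly efficient points.*

*Proof.* Theorem 3.5 applies to every weakly efficient point, because $\mathcal L_{PNS}\subseteq f(B^{g,\mathbb Z})$. It applies to every feasible $x$ with $f(x)\in\mathcal L_{PNS}$, because $\mathcal L_{PNS}$ is stable. □

### 3.4 Pruning with an arbitrary local upper bound set

The correctness proof is now complete. In [1], however, local upper bound sets are also defined without reference to an update, and the pruning theorem is stated in those terms. We prove that form as well.

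Let $\mathcal N\subseteq f(B^{g,\mathbb Z})$ be finite and stable. A local upper bound set with respect to $\mathcal N$, as used in [1, Section 3.1], is a finite set $\mathcal L\subseteq Z$ that satisfies a nonredundancy condition and

$$
\{w\in\operatorname{int}(Z)\mid z\not\le w\text{ for all }z\in\mathcal N\}
=\bigcup_{p\in\mathcal L}\{w\in\operatorname{int}(Z)\mid w<p\}. \tag{3}
$$

We use only the finiteness of $\mathcal L$ and the inclusion "$\subseteq$". The idea of moving slightly downwards comes from the closure arguments cited in the introduction. Here a single perturbed point suffices, and no cases have to be distinguished.

**Lemma 3.7** *Let $\mathcal L$ be finite and satisfy (3). Let $y\in\operatorname{int}(Z)$, and suppose that no $z\in\mathcal N$ satisfies $z<y$. Then $y\le p$ for some $p\in\mathcal L$.*

*Proof.* Choose $w\in\operatorname{int}(Z)$ with $w<y$, so close to $y$ that for each $j$ the interval $(w_j,y_j)$ contains none of the finitely many numbers $p_j$, $p\in\mathcal L$. No $z\in\mathcal N$ satisfies $z\le w$, so (3) gives a $p\in\mathcal L$ with $w<p$. By the choice of $w$, we have $y\le p$. □

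**Theorem 3.8** ([1, Theorem 3.4]) *Let $\mathcal L$ be a local upper bound set with respect to a finite and stable set $\mathcal N\subseteq f(B^{g,\mathbb Z})$, and let $\tilde B$ be a subbox of $B$. If $\mathcal L$ does not meet $f(\tilde B^{g,\mathbb Z})+\mathbb R^m_+$, then $\tilde B$ contains no efficient point.*

*Proof.* For an efficient point $x\in\tilde B$, Lemma 3.7 would give a $p\in\mathcal L$ with $p\ge f(x)$, and so $p\in f(\tilde B^{g,\mathbb Z})+\mathbb R^m_+$. □

**Remark 3.9** By Lemma 3.7, Theorem 3.5(a) and Corollary 3.6(c) hold with any local upper bound set with respect to $\mathcal L_{PNS}$ in place of the computed list. Thus we do not need to know that the two coincide. Lemma 3.7, applied to the current list $\mathcal L_{PNS}$, can also take the place of Lemma 3.1 in the proof of Theorem 3.5. Hence that theorem remains true if (U1) and (U2) are replaced by any procedure that maintains a local upper bound set.

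## 4 Conclusions

We have proved the correctness results for MOMIX and MOMIX$_{light}$ under the assumptions of [1], with the misprint in the postprocessing corrected. The only property of the local upper bounds that is needed is Lemma 3.1: an image point stays below one of them unless a submitted point is smaller in every component. This invariant is stated with non-strict inequalities, so it applies equally to nondominated points that have been found and to those that have not. The exact description of the search region, and the subsequent treatment of its boundary, can therefore be left out of the correctness proof.
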